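# Cheapest protection for a given availability in undirected networks under a fixed number of simultaneous failures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Connections are protected in order to meet availability targets. We study the problem of buying the cheapest subnetwork that meets such a target. The network is undirected, its links and nodes fail independently with arbitrary probabilities, and a fixed number of terminals must stay connected. We count the outages that can be attributed to at most $k$ simultaneous failures, where $k$ is any fixed integer.

We give a randomized algorithm, polynomial in the input length and in $1/\varepsilon$, that comes within a factor $1+\varepsilon$ of both the optimal cost and the permitted outage probability. The guarantee extends to the full outage probability when more than $k$ simultaneous failures are negligible. We also find, exactly and in deterministic polynomial time, the cheapest subnetwork that is disconnected by at most a given number of single, dual, ..., $k$-fold failures.

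Both algorithms rest on a separator theorem for subnetworks whose tolerance to $k$ failures cannot be obtained more cheaply. Unless NP = RP, neither algorithm has a counterpart for directed networks, even for two terminals and $k=2$.

*Keywords:* routing, protection, availability, multiple failures, approximation scheme

## 1. Introduction and motivation

In a multi-layer network some links are already protected by a lower layer, and protecting them again wastes resources. Gomes and Żotkiewicz [1], following [2], call such links *resilient* and look for a cheapest pair of paths that may share them. They also observe that a protected link can be lost in a dual fault, and may then have to be classified as unreliable.

This classification stands in for the quantity that an operator has to guarantee, which is availability. Every link and node has its own failure probability. A good solution may leave a very reliable section unprotected, double another section, triple a third, and add cross-connections against dual faults. One would like to find the cheapest solution of any shape that meets the target.

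We solve this problem for undirected networks with a fixed number of terminals and a fixed bound $k$ on the number of simultaneous failures considered. Traffic may use any surviving path of the purchased subnetwork. The results are as follows.

1. For independent failures, the problem has a fully polynomial randomized approximation scheme that loses a factor $1+\varepsilon$ in cost and in outage probability (Theorem 6). There is no loss in cost if the costs are polynomially bounded integers.
2. The scheme extends to the full outage probability when more than $k$ failures are negligible. It also gives a polynomial-time scheme for a constant target, measured against solutions in which the expected number of failed elements is bounded by a constant (Corollary 2).
3. If the target bounds the *number* of disconnecting failure sets of each size up to $k$, the problem can be solved exactly in deterministic polynomial time (Theorem 5).
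4. Under standard complexity assumptions, these results do not extend to directed networks, and the degree of the polynomial must grow with $k$ (Theorems 1 and 2).

The main tool is Theorem 3. Call a subnetwork *tight* if no cheaper subnetwork survives all the sets of at most $k$ failures that it survives. We compute one family of polynomially many regions which cuts every tight subnetwork in a balanced way at a bounded number of places. The family does not depend on the probabilities or on the target.

Section 2 reviews earlier work and Section 3 formulates the problems. Section 4 treats related problems that are hard. Section 5 presents the supporting algorithms and the separator theorem, and Section 6 the main algorithms. Section 7 concludes the paper.

## 2. Literature review

A cheapest pair of paths sharing only resilient arcs can be found in polynomial time [2]. The variant in [1] adds rules on shared nodes and is solved there by branching. We do not impose those rules, nor any bound on the number of paths. Banner and Orda [3] allow two paths to share vulnerable links as long as a survival probability is met, and Yallouz and Orda [4] give approximation schemes for this model with additive path metrics. Both assume one failure at a time.

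For arbitrarily many failures, the most reliable subgraph problem has been solved on series-parallel graphs and treated heuristically in general [5]. The reliability of a given two-terminal network can be approximated [6], but that does not address the choice of the network.

Adjiashvili et al. [7] ask for a cheapest subgraph that survives *every* failure of $k$ vulnerable arcs. Zhao, Tao and Xiao [8] recently solved this two-terminal problem, and capacitated versions of it, in polynomial time for fixed parameters, even in directed graphs. In relative network design [9], the solution must survive every small failure set that the whole network survives. For one pair of terminals, a $2^{O(k^2)}$-approximation is given in [10]. Corollary 1 solves this case exactly for fixed $k$.

The closest work is [8]. Our dynamic program (Section 5.4) is an adaptation of theirs, and they also obtain separators from minimum-cost flow potentials with a few guessed vertices. Their separators, however, depend on rewriting the requirement as a bounded number of flows. An availability target tolerates some outages, and Theorem 1 shows that this makes the problem hard in their directed setting. Our separator theorem therefore has a different proof, which finds a redundant piece in any cheaply interconnected collection of pieces. It uses a form of Marx's anti-isolation lemma (see [11]), which we derive from [12]. It is also related in spirit to the treewidth reduction theorem [13], which concerns the small cuts of one given graph.

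## 3. Problem formulation

A network consists of nodes and undirected links, with parallel links allowed. Nodes and links are both called *elements*. We work in the graph $G$ whose vertices are the elements, and in which each link is adjacent to its two end nodes. A set of elements is identified with the subgraph of $G$ that it induces. Paths are called disjoint if they have no element in common.

**Sets:**

- $V$: set of elements; $n=|V|$
- $R$: set of terminal nodes; $r=|R|\ge 2$
- $\Omega$: random set of failed elements

**Parameters:**

- $c(v)$: rational cost of element $v$; $c(v)\ge0$
- $q(v)$: rational probability that $v\in\Omega$; these events are independent
- $k$: number of simultaneous failures considered; $k\ge1$

We write $c(Y)=\sum_{v\in Y}c(v)$, and likewise for other weights. An element is *resilient* if $q(v)=0$, and *vulnerable* otherwise. Optional 1+1 protection at a lower layer can be represented by a parallel link.

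A *design* is a set $H\subseteq V$ in which all terminals lie in one component. A set $F$ *breaks* $H$ if $H\setminus F$ is not a design.

**Measures of a design:**

- $U(H)$: probability that $\Omega$ breaks $H$
- $U_k(H)$: probability that some $F\subseteq\Omega$ with $|F|\le k$ breaks $H$
- $f_j(H)$: number of sets of $j$ vulnerable elements of $V$ that break $H$

The first two measures satisfy

$$U_k(H)\le U(H)\le U_k(H)+\Pr\big[\,|\Omega\cap H|>k\,\big]. \tag{1}$$

The problem Cheapest Design for given Availability (CDA) has a target $\delta$, and the problem Cheapest Design for given Scenario counts (CDS) has targets $g_1,\dots,g_k$:

$$\text{CDA:}\quad \min\{c(H): H\text{ is a design},\ U_k(H)\le\delta\},$$

$$\text{CDS:}\quad \min\{c(H): H\text{ is a design},\ f_j(H)\le g_j\text{ for } j=1,\dots,k\}.$$

With two terminals, resilient nodes, $k=1$ and $g_1=0$, CDS is the undirected case of the problem in [2].

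An *approximation scheme* for CDA is a randomized algorithm that receives a feasible instance and $\varepsilon\in(0,1]$, and runs in time polynomial in the input length and $1/\varepsilon$. With probability at least $1/2$ it must return a design $H$ with $U_k(H)\le(1+\varepsilon)\delta$ whose cost is at most $1+\varepsilon$ times the optimum.

## 4. Related hard problems

Our algorithms assume undirected links and a fixed $k$. This section shows that both assumptions are needed. In a directed network with terminals $s,t$, a design is a set containing a directed path from $s$ to $t$.

**Theorem 1.** *In directed networks with two terminals and $k=2$, CDS is NP-hard, and CDA has no approximation scheme unless NP = RP.*

PROOF. Take a 3-SAT formula with $p$ variables and $m$ clauses. Build two directed paths, called lanes:

$$s,\beta_1,\dots,\beta_m,x_1,\dots,x_p,t\qquad\text{and}\qquad s,x'_1,\dots,x'_p,\alpha_1,\dots,\alpha_m,t.$$

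For each of the two literals of variable $i$, add a path $x_i,u_m,v_m,\dots,u_1,v_1,x'_i$ with its own inner nodes. If the literal occurs in clause $j$, add the arcs $\alpha_ju_j$ and $v_j\beta_j$. The arcs $u_jv_j$ cost 1 and everything else is free. Only the lane arcs are vulnerable. We may assume that a design contains all free elements.

A breaking pair must contain one arc of each lane, and such a pair divides each lane into a prefix and a suffix. A design survives it exactly when it has a *bypass*, that is, a path from a prefix to a suffix with no inner node on a lane. Paths from $x_i$ to $\beta_j$ and from $\alpha_j$ to $x'_i$ lead backwards along one lane. So a bypass leads from $x_i$ to $x'_i$, or from $\alpha_j$ to $\beta_{j'}$ with $j'\le j$. In the latter case any path from $\alpha_j$ to $\beta_j$ off the lanes is also a bypass. Hence the paths of the true literals of a satisfying assignment give a design of cost $pm$ with $f_2(H)=f_2(V)$.

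Conversely, let $c(H)\le pm$ and $f_2(H)=f_2(V)$. Then $H$ survives every pair that $V$ survives. If the lane arcs leaving $x_i$ and entering $x'_i$ fail, the only bypasses are the two literal paths of variable $i$. So $H$ contains one such path for every variable, and this exhausts the budget. If the lane arcs entering $\beta_j$ and leaving $\alpha_j$ fail, a bypass must use the arc $u_jv_j$ of a literal of clause $j$. The chosen literals therefore satisfy the formula. This proves the claim for CDS.

For CDA, let $\nu=2(p+m+1)$ be the number of lane arcs, and put $\varphi=f_2(V)$, so that $1\le\varphi\le\nu^2/4$. Give every lane arc the probability $q=\nu^{-4}$, and set $\delta=\varphi q^2$ and $\varepsilon=\nu^{-2}$. If $f_2(H)=\varphi$, then $U_2(H)\le\delta$. Otherwise

$$U_2(H)\ge(\varphi+1)q^2(1-\nu^{-3})>(1+\varepsilon)\delta .$$

Since $\varepsilon pm<1$, a scheme would find a satisfying assignment whenever there is one. ∎

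**Theorem 2.** *Consider undirected networks with two terminals. Unless NP = RP, CDA has no approximation scheme when $k$ is part of the input, or when $U_k$ is replaced by $U$. A scheme whose running time is a function of $k$ times a fixed polynomial would give randomized fixed-parameter algorithms for W[1].*

PROOF. Deciding whether a bipartite graph contains $K_{p,p}$ is NP-hard [14] and W[1]-hard in $p$ [15]. Make the vertices resilient nodes of cost 1, and the edges free links that fail with probability $1/2$. Join free resilient terminals $s$ and $t$ to the two sides by free resilient links. Put $k=p^2$, $\delta=2^{-k}$ and $\varepsilon=1/(4p)$.

A copy of $K_{p,p}$ gives a design of cost $2p$ with $U=\delta$. If there is no copy, the nodes of a design of cost at most $2p$ span fewer than $k$ edges. These edges break the design, so $U\ge U_k\ge2\delta$. ∎

## 5. Supporting algorithms

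From now on the network is undirected, and $k$ and $r$ are fixed. In this section all costs are positive, and $c_{\min}$ is the smallest one. We use the constants

$$\Delta=r(6k+1)2^k,\quad N=\Delta+r+1,\quad \Lambda=(k+3)N^2,\quad \Gamma=N^2(\Delta+1)\Lambda,\quad K=4N+k,$$

$$W=8\Delta(2\Gamma+K),\quad a=W+8K+1,\quad b=(\Delta+1)a(N+W+2\Gamma)+a+W,\quad w=(\Delta+1)b+r.$$

### 5.1. Tight designs

A set $H'\subseteq V$ *dominates* a design $H$ if every set of at most $k$ elements that breaks $H'$ also breaks $H$. In that case $H'$ is a design, $U_k(H')\le U_k(H)$, and $f_j(H')\le f_j(H)$ for $j\le k$. A design is *tight* if no cheaper set dominates it. A tight design is connected, because the component containing $R$ dominates it.

We need the following theorem of Baswana, Choudhary and Roy [12]. *Every digraph with a source $s$ has a spanning subgraph with in-degrees at most $2^k$ such that, after the deletion of any set of at most $k$ arcs, the same vertices are reachable from $s$ in the subgraph as in the digraph.*

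**Lemma 1.** *Let $P_1,\dots,P_p$ be disjoint subsets of $H\subseteq V$. Suppose that for every $i$ there are a set $F_i$ of at most $k$ elements and a component $D_i$ of $H\setminus(F_i\cup P_i)$ such that $D_i$ contains a terminal, is adjacent to $P_i$, and meets or is adjacent to at most $3k$ other sets $P_j$. Then $p\le\Delta$.*

PROOF. At least $p/r$ of the sets $D_i$ contain the same terminal $s$. On their indices, draw an arc from $i$ to $j\ne i$ if $D_i$ meets or is adjacent to $P_j$. The out-degrees are at most $3k$, so the underlying graph is $(6k+1)$-colourable. It thus has an independent set $I$ with $|I|\ge p/(r(6k+1))$.

Form a digraph from $H\setminus\bigcup_{i\in I}P_i$. Replace each element $v$ by an arc $v^-v^+$, and each edge $uv$ by the arcs $u^+v^-$ and $v^+u^-$. Add a vertex $z$, and for each $i\in I$ a vertex $z_i$ with an arc to $z$ and an arc from $u^+$ for every $u$ adjacent to $P_i$.

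After deleting the arcs $v^-v^+$ with $v\in F_i$, the vertex $z_i$ is reachable from $s^-$, and no other $z_j$ is. So the subgraph given by [12] contains every arc $z_iz$, and $|I|\le2^k$. ∎

**Lemma 2.** *A tight design $H$ has maximum degree at most $\Delta$.*

PROOF. Links have degree at most 2. Let $v\in H$ be a node with incident links $e_1,\dots,e_p$ in $H$. By tightness, some $F_i$ with $|F_i|\le k$ breaks $H\setminus\{e_i\}$ but not $H$. The terminals then lie in exactly two components of $H\setminus(F_i\cup\{e_i\})$, one at each end of $e_i$.

Let $D_i$ be the one that does not contain $v$. Every link $e_j\notin F_i$ with $j\ne i$ lies in the component of $v$. Hence $D_i$ meets or is adjacent to at most $k$ other links $e_j$, and Lemma 1 applies with $P_i=\{e_i\}$. ∎

**Lemma 3.** *Let a connected graph of maximum degree at most $\Delta$ have vertex weights in $[0,1]$, and let $\lambda\ge1$. There are disjoint connected sets, each of weight between $\lambda$ and $(\Delta+1)\lambda$, that cover all but less than $\lambda$ of the weight.*

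PROOF. Root a spanning tree. As long as possible, remove a lowest vertex whose subtree has weight at least $\lambda$, together with that subtree. The removed subtree has weight at most $1+\Delta\lambda$. ∎

### 5.2. Region Algorithm

For a scale $\rho>0$ put $\ell_\rho(v)=\min\{1,c(v)/\rho\}$. An *$A$–$B$ path* starts in $A$ and ends in $B$, and may consist of one element. For a path or walk $Z$, let $Z^\circ$ be $Z$ without its last element. A path is *$\rho$-short* if $c(Z^\circ)<\rho$, or equivalently if $\ell_\rho(Z^\circ)<1$.

The flow network $\mathcal N(A,B,\rho)$ has two extra vertices $\sigma,\tau$ and the following arcs:

- $v^-v^+$ for $v\in V$, of capacity 1 and cost 0;
- $u^+v^-$ for each ordered pair of adjacent elements, of cost $\ell_\rho(u)$;
- $\sigma v^-$ for $v\in A$, of cost 0;
- $v^+\tau$ for $v\in B$, of cost $-1$;
- $\tau\sigma$, of cost 0.

All arcs except the first kind have infinite capacity. Take an integral minimum-cost circulation, decompose it into cycles, and discard the cycles of cost zero. What remains is still optimal, and corresponds to a family of disjoint $\rho$-short $A$–$B$ paths. We call such a circulation *reduced*.

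---

**Algorithm 1** Region Algorithm

**Require:** Graph $G$; positive costs $c$.

**Ensure:** A family $\mathcal F$ of subsets of $V$ satisfying Theorem 3.

1. **for all** $A,B\subseteq V$ with $|A|=a$, $|B|\le K$, and all powers of two $\rho\in[c_{\min}/2,\,2c(V)]$ **do** lines 2–6.
2. Compute a reduced circulation in $\mathcal N(A,B,\rho)$.
3. Let $h$ be the distance from $\sigma$ in the residual network with $\tau$ deleted, truncated to $[0,1]$. Unreachable vertices get the value 1.
4. Put $y(v)=\max\{0,\,h(v^+)-h(v^-)\}$ for $v\in V$.
5. Let $d(v)$ be the minimum of $\ell_\rho(Z^\circ)+y(Z)$ over walks $Z$ from $A$ to $v$.
6. Add to $\mathcal F$ all sets $\{v:d(v)<\theta\}$ with $\theta>0$.
7. Add all singletons to $\mathcal F$, close it under complements, and **return** it.

---

The residual network has no negative cycle, so line 3 is well defined. Line 6 adds at most $n+1$ sets, so the algorithm is polynomial. For adjacent $u,v$ we have

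$$d(v)\le d(u)+\ell_\rho(u)+y(v). \tag{2}$$

In the next two lemmas, $|A|=a$ and $\rho$ is one of the scales of line 1. The first lemma says that a few guessed elements can stand in for a large unknown set $O$.

**Lemma 4.** *Let $O\subseteq V$, and suppose that there are at most $K'\le K$ disjoint $\rho$-short $A$–$O$ paths. Then, for some choice of $B$, Algorithm 1 computes functions with $y(V)\le K'$ and $d\ge1$ on $O$.*

PROOF. Take a reduced circulation in $\mathcal N(A,O,\rho)$, and let $B\subseteq O$ be the set of ends of its at most $K'$ paths. The networks for $B$ and for $O$ have the same optimal cost. So the circulation computed in line 2 is also optimal in $\mathcal N(A,O,\rho)$, and it too has at most $K'$ paths.

For $o\in O$ we have $h(o^+)=1$. Otherwise a residual path from $\sigma$ to $o^+$ of length below 1, followed by $o^+\tau$ and $\tau\sigma$, would be a negative residual cycle in $\mathcal N(A,O,\rho)$.

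Every residual arc $xx'$ of length $\lambda$ not incident to $\tau$ satisfies $h(x')\le h(x)+\max\{\lambda,0\}$. Thus $h(v^-)=0$ for $v\in A$, and $h(v^-)\le h(u^+)+\ell_\rho(u)$ for adjacent $u,v$. Also $h(v^+)\le h(v^-)+y(v)$ by definition. Summing along a walk from $A$ to $o$ gives $d(o)\ge h(o^+)=1$.

If $v$ carries no flow, then $v^-v^+$ is residual and $y(v)=0$. Along each path of the circulation $h$ is nondecreasing, since the reversed arcs are residual and have nonpositive length. Each path therefore contributes at most 1 to $y(V)$. ∎

An edge of $H$ *crosses* a set $S$ if exactly one of its ends is in $S$.

**Lemma 5.** *Let $H$ be tight, and let $O\subseteq H$ satisfy $\ell_\rho(H\setminus O)\le2\Gamma$. Suppose that there are at most $K'\le K$ disjoint $\rho$-short $A$–$O$ paths. Then some $S\in\mathcal F$ has the following properties:*

1. *$S\cap O=\emptyset$ and $|S\cap A|>W$.*
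2. *At most $W$ edges of $H$ cross $S$.*
3. *There are at most $4K'$ disjoint $(\rho/2)$-short $S$–$O$ paths.*

PROOF. Take $y$ and $d$ from Lemma 4. Let $S=\{v:d(v)<\theta\}$, where $\theta$ is uniform in $[1/8,1/4]$. Clearly $S$ avoids $O$. For $v\in A$ we have $d(v)\le y(v)$, and at most $8K$ elements have $y(v)\ge1/8$. This gives property 1.

Let $u,v\in H$ be adjacent. The event that $u\in S$ and $v\notin S$ requires $u\notin O$, and by (2) it has probability at most $8(\ell_\rho(u)+y(v))$. By Lemma 2, the expected number of crossing edges is at most $8\Delta(2\Gamma+K)=W$. Fix a value of $\theta$ that gives property 2.

For a $(\rho/2)$-short $S$–$O$ path $Z$, repeated use of (2) gives $1<1/4+1/2+y(Z)$. Hence $y(Z)>1/4$, and property 3 follows. ∎

### 5.3. The separator theorem

**Theorem 3.** *Let $H$ be a tight design and let $T\subseteq H$ have $b$ elements. Some $S\in\mathcal F$ is crossed by at most $W$ edges of $H$ and satisfies $|T\cap S|>W$ and $|T\setminus S|>W$.*

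PROOF. Assume that there is no such set. We will find a cheap set $L$ whose purchase makes a more expensive piece of $H$ redundant.

*Step 1: choosing the scale.* Call a set $A\subseteq T$ of size $a$ *$\rho$-confined* if, for some $O\subseteq H$ with $\ell_\rho(H\setminus O)\le\Gamma$, there are fewer than $N$ disjoint $\rho$-short $A$–$O$ paths.

If $\rho\ge c(V)$, every $A$ is confined, with $O=\emptyset$. If $\rho\le c_{\min}$, no $A$ is confined: in that case $|A\cap O|\ge a-\Gamma\ge N$, and each element of $A\cap O$ is a short path. So we can fix a power of two $\rho$ such that some set $A_0$ is $2\rho$-confined and no set is $\rho$-confined. Both $\rho$ and $2\rho$ occur in Algorithm 1. From now on, *short* means $\rho$-short.

Let $O_0$ witness that $A_0$ is $2\rho$-confined. Lemma 5, at scale $2\rho$ and with $K'=N$, gives a set $S_0$ that avoids $O_0$ and is crossed by at most $W$ edges of $H$. Moreover:

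- there are at most $4N$ disjoint short $S_0$–$O_0$ paths;
- $\ell_\rho(H\setminus O_0)\le2\Gamma$, because $\ell_\rho\le2\ell_{2\rho}$;
- $|T\cap S_0|>W$, and hence $|T\setminus S_0|\le W$ by our assumption.

*Step 2: cheap groups, linked to each other.* Apply Lemma 3 to $H$ with $\lambda=a$, giving weight 1 to the elements of $T\cap S_0$ and weight 0 to the others. By the choice of $b$, we obtain at least $N+W+2\Gamma$ disjoint connected sets, each with at least $a$ elements of $T\cap S_0$.

A set that is not contained in $S_0$ contains a crossing edge, so there are at most $W$ of these. The others lie in $H\setminus O_0$, so at most $2\Gamma$ of them have $\ell_\rho$-weight at least 1. We are left with disjoint connected sets $Q_1,\dots,Q_N\subseteq H\cap S_0$, each of cost below $\rho$. Choose $A_i\subseteq Q_i\cap T$ of size $a$.

For every $i<j$ there are $k+1$ disjoint short $A_i$–$Q_j$ paths. Otherwise there would be at most $4N+k=K$ disjoint short paths from $A_i$ to $O_0\cup Q_j$. Lemma 5 would then give a set of $\mathcal F$, crossed by at most $W$ edges, that contains more than $W$ elements of $A_i$ and avoids $A_j$. This is contrary to our assumption. Fix $k+1$ such paths for each pair.

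*Step 3: linking the groups to expensive blocks.* Apply Lemma 3 to $H$ with weights $\ell_\rho$ and $\lambda=\Lambda$. Call the resulting sets *blocks*. Each block costs at least $\Lambda\rho$.

We choose path families $\mathcal Z_1,\dots,\mathcal Z_N$ in turn, each with $N$ paths. Let $O_j$ be the union of the blocks in which no path of an earlier family ends. Then

$$\ell_\rho(H\setminus O_j)\le N(N-1)(\Delta+1)\Lambda+\Lambda\le\Gamma .$$

Since $A_j$ is not $\rho$-confined, there are $N$ disjoint short $A_j$–$O_j$ paths, and we take them as $\mathcal Z_j$. Paths of different families end in different blocks.

Let $L$ be the union of the sets $Q_i$ and of the sets $Z^\circ$ over all paths $Z$ chosen in Steps 2 and 3. Then

$$c(L)<\Big(N+(k+1)\tbinom N2+N^2\Big)\rho\le\Lambda\rho. \tag{3}$$

Orient each path of $\mathcal Z_1,\dots,\mathcal Z_N$ from its start to its end, and take the union of these directed paths. For each $j$, add a vertex $\alpha_j$ with arcs to the starts of the paths of $\mathcal Z_j$, and a vertex $\omega_j$ with arcs from their ends. A set of fewer than $N$ vertices misses both $\alpha_j$ and $\omega_j$ for some $j$, and also misses some path of $\mathcal Z_j$. By Menger's theorem there are $N$ disjoint paths from the vertices $\alpha_j$ to the vertices $\omega_j$.

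Dropping the added vertices, we obtain disjoint paths $Z_1,\dots,Z_N$ in $G$. The path $Z_j$ starts in $Q_j$ and ends in a block $P_j$, and these blocks are distinct. Every element of $Z_j^\circ$ is the tail of an arc of a chosen path, so $Z_j^\circ\subseteq L$.

*Step 4: a redundant block.* At least $N-r=\Delta+1$ of the blocks $P_i$ contain no terminal. For each such $i$ put $H_i=(H\setminus P_i)\cup L$. By (3), $H_i$ is cheaper than $H$. By tightness, some set $F_i$ of at most $k$ elements breaks $H_i$ but not $H$.

Call an index $j\ne i$ *intact* if $F_i$ misses $Q_j\cup Z_j\cup P_j$. Each element lies in at most three of these unions, so all but at most $3k$ indices $j\neq i$ are intact. For intact $j$, the union is a connected subset of $H_i\setminus F_i$. Any two intact groups $Q_j$ are joined by a path of Step 2 that avoids $F_i$ and lies in $L$. Hence all intact blocks lie in one component of $H_i\setminus F_i$.

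All terminals belong to $H_i\setminus F_i$. Since $F_i$ breaks $H_i$, some terminal lies outside the component of the intact blocks. Let $D_i$ be the component of this terminal in $H\setminus(F_i\cup P_i)$. It neither meets nor is adjacent to an intact block. It does not contain all terminals, and $F_i$ does not break $H$, so $D_i$ is adjacent to $P_i$.

Thus at least $\Delta+1$ blocks satisfy the hypothesis of Lemma 1, which is a contradiction. ∎

### 5.4. Assembly Algorithm

We now adapt the dynamic program of [8] from unions of paths to tight designs. Let $\mathcal M$ be the family of intersections of at most $(\Delta+1)b$ members of $\mathcal F$, including $V$ itself. It has polynomial size.

For $Y\subseteq H$, the *interface* $X_H(Y)$ consists of the terminals in $Y$ and the elements of $Y$ that have a neighbour in $H\setminus Y$. A *key* is a function $\kappa(Y,X)$ defined for $X\subseteq Y\subseteq V$ with $|X|\le w$.

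Let $Y\subseteq H$, and suppose that $X=X_H(Y)$ has at most $w$ elements. A *substitute* for $Y$ is a set $Y'\ne Y$ that contains $X$, avoids $H\setminus Y$, and satisfies $\kappa(Y',X)=\kappa(Y,X)$. A design $H$ is *isolated* if, for every such $Y$, every substitute costs more than $Y$.

The algorithm keeps a table with at most one pair $(Y,X)$ in each cell. To *offer* $(Y,X)$ means to examine the cell $(|Y|,M,X,\kappa(Y,X))$ for every $M\in\mathcal M$ containing $Y$. The pair is stored there if the cell is empty or holds a more expensive set.

---

**Algorithm 2** Assembly Algorithm

**Require:** Graph $G$; terminals $R$; positive costs $c$; key $\kappa$.

**Ensure:** A list containing every tight isolated design.

1. Run Algorithm 1 and form $\mathcal M$.
2. Offer $(\{v\},\emptyset)$ and $(\{v\},\{v\})$ for all $v\in V$.
3. **for** $i=2,\dots,n$ **do** lines 4–5.
4. Consider all stored pairs $(Y_1,X_1)$ and $(Y_2,X_2)$ such that $Y_1\cap Y_2=\emptyset$, $|Y_1|+|Y_2|=i$, and every edge of $G$ between $Y_1$ and $Y_2$ joins $X_1$ to $X_2$.
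5. For each of these, offer $(Y_1\cup Y_2,X)$ for all $X\subseteq X_1\cup X_2$ with $|X|\le w$.
6. **return** all $Y$ such that $(Y,R)$ is stored.

---

The algorithm is polynomial if the key takes polynomially many values and can be computed in polynomial time for each offered pair.

Fix a tight design $H$. A *marking* for $Y\subseteq H$ is a set $T\subseteq H$ such that each component of $H\setminus T$ is either contained in $Y$, or disjoint from some member of $\mathcal F$ that contains $Y$. Any superset of a marking within $H$ is again a marking. Call $Y$ *admissible* if it has a marking of size at most $b$.

**Lemma 6.** *If $Y$ is admissible, then $|X_H(Y)|\le w$, and $M\cap H=Y$ for some $M\in\mathcal M$. If moreover $|Y|>1$, then $Y$ is the disjoint union of two nonempty admissible sets.*

PROOF. Let $T$ be a marking with $|T|\le b$. Every edge between $Y$ and $H\setminus Y$ has an end in $T$, so Lemma 2 bounds the interface by $w$. As $H$ is connected, $H\setminus T$ has at most $\Delta b$ components. To obtain $M$, intersect one member of $\mathcal F$ for each component outside $Y$, and the sets $V\setminus\{v\}$ for $v\in T\setminus Y$.

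If $|H|<b$, every subset of $H$ is admissible with marking $H$. Otherwise enlarge $T$ to size $b$, and take $S$ from Theorem 3. Let $T'$ consist of $T\cap S$ and the ends in $S$ of the crossing edges of $H$. Then $|T'|\le b-(W+1)+W=b-1$.

Each component of $H\setminus T'$ lies either outside $S$ or inside $S$. In the latter case it avoids $T$, and so lies within a component of $H\setminus T$. Hence $T'$ is a marking for $Y\cap S$. In the same way, $Y\setminus S$ has a marking of size at most $b-1$.

If both parts are nonempty, we are done. Otherwise $Y$ itself has a marking of size at most $b-1$. Adding any $v\in Y$ to it gives a marking for $Y\setminus\{v\}$. The set $\{v\}$ is a marking for itself, since $\{v\}\in\mathcal F$. ∎

**Theorem 4.** *Algorithm 2 lists every tight isolated design.*

PROOF. Let $H$ be such a design. We show by induction on $|Y|$ that $(Y,X_H(Y))$ is permanently stored for every nonempty admissible $Y$.

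This pair is offered in line 2 if $|Y|=1$. Otherwise split $Y$ into $Y_1$ and $Y_2$ by Lemma 6. Both parts are stored with their interfaces. All edges between them join these interfaces, and $X_H(Y)\subseteq X_H(Y_1)\cup X_H(Y_2)$. So the pair is offered in line 5.

Take $M\in\mathcal M$ with $M\cap H=Y$. Any other set offered to the corresponding cell lies in $M$, and is therefore a substitute for $Y$. It costs more than $Y$, so $Y$ takes the cell and keeps it.

Finally, $H$ is admissible with the empty marking, and $X_H(H)=R$. ∎

## 6. Algorithms solving CDS and CDA

It remains to choose keys for which a good design is isolated. The *pattern* of $F\subseteq Y$ in $(Y,X)$ is the partition of $X\setminus F$ induced by the components of $Y\setminus F$. For a given $X$ with $|X|\le w$, the number of possible patterns is bounded by a constant.

**Lemma 7.** *Let $H$ be a design, $Y\subseteq H$ and $X=X_H(Y)$. Let $Y'$ contain $X$ and avoid $H\setminus Y$, and put $H'=(H\setminus Y)\cup Y'$. Suppose that $F$ and $F'$ agree on $H\setminus Y$, and that $F\cap Y$ has the same pattern in $(Y,X)$ as $F'\cap Y'$ has in $(Y',X)$. If $F'$ breaks $H'$, then $F$ breaks $H$.*

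PROOF. Suppose that $F$ does not break $H$, and take a path in $H\setminus F$ between any two terminals. Each of its maximal subpaths in $Y$ has both ends in $X$. These ends are also connected in $Y'\setminus F'$. Replacing the subpaths gives a walk in $H'\setminus F'$ between the same terminals. ∎

### 6.1. Exact algorithm for CDS

**Theorem 5.** *For fixed $k$ and $r$, CDS in undirected networks can be solved in deterministic polynomial time.*

PROOF. Scale the costs to integers, and replace the cost of the $i$-th element $v_i$ by $2^nc(v_i)+2^{i-1}$. Costs are now positive, and different sets have different costs. If the instance is feasible, the new optimum $H$ is unique and is also optimal for the original costs. It is tight, because domination preserves feasibility.

Let $\kappa(Y,X)$ record, for each $j=0,\dots,k$ and each pattern, the number of sets of $j$ vulnerable elements of $Y$ with that pattern. This key takes polynomially many values and can be computed by enumeration.

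Let $Y'$ be a substitute for $Y$, and put $H'=(H\setminus Y)\cup Y'$. There is a bijection, preserving size and pattern, between the sets of at most $k$ vulnerable elements of $Y$ and those of $Y'$. In particular, $Y$ and $Y'$ have equally many vulnerable elements, and hence so do $V\setminus H$ and $V\setminus H'$. Extend the bijection by the identity on $H\setminus Y$, and by any bijection between the vulnerable elements of $V\setminus H$ and those of $V\setminus H'$.

Lemma 7 now shows that $H'$ is a design with $f_j(H')\le f_j(H)$ for all $j\le k$. Since $H'\ne H$, we get $c(Y')>c(Y)$, so $H$ is isolated. By Theorem 4, it is the cheapest feasible set listed by Algorithm 2. ∎

Taking $g_j=f_j(V)$ gives the following consequence.

**Corollary 1.** *For fixed $k$ and $r$, one can find in polynomial time a cheapest design in an undirected network that survives every failure of at most $k$ vulnerable elements that the whole network survives.*

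### 6.2. Approximation scheme for CDA

The *profile* of an outcome $\Omega$ in $(Y,X)$ is the set of pairs

$$\{(|F|,\ \text{pattern of }F):\ F\subseteq\Omega\cap Y,\ |F|\le k\}.$$

For each $X$ there are only constantly many possible profiles. Given $\eta\in(0,1]$, the key $\kappa_\eta(Y,X)$ records for each profile whether its probability $p$ is zero and, if it is not, the integer $\lfloor\log_{1+\eta}p\rfloor$. A nonzero $p$ is at least the reciprocal of the product of the denominators of all the $q(v)$. The number of key values is thus polynomial in the input length and $1/\eta$.

With each stored pair we keep the exact distribution of its profile. In lines 4–5 of Algorithm 2, the pattern of a set $F$ is determined by the patterns of $F\cap Y_1$ and $F\cap Y_2$ and by the edges between $X_1$ and $X_2$. So the profile of the union is determined by two independent profiles, and its distribution can be computed in polynomial time. The distribution for $(Y,R)$ determines $U_k(Y)$.

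**Lemma 8.** *If $Y'$ is a substitute for $Y$ under $\kappa_\eta$, then $H'=(H\setminus Y)\cup Y'$ is a design and $U_k(H')\le(1+\eta)U_k(H)$.*

PROOF. Every profile contains the pattern of the empty set. Equal keys therefore imply that this pattern is the same for $Y$ and $Y'$, and $H'$ is a design by Lemma 7.

Condition on the failures in $H\setminus Y$. Let $\mathcal P$ be the set of profiles of those outcomes in $Y'$ for which some set of at most $k$ failed elements breaks $H'$. By Lemma 7, for every outcome in $Y$ with a profile in $\mathcal P$, some set of at most $k$ failed elements breaks $H$. The probability of $\mathcal P$ for $Y'$ is at most $1+\eta$ times its probability for $Y$. Averaging over the conditioning proves the claim. ∎

An optimal design need not be isolated under this key, since a substitute may be cheaper and slightly less reliable. We deal with this by relaxing the target to a level at which the optimum is stable. Ties are broken by the isolation lemma [16]: *if $n$ elements receive independent uniform weights from $\{1,\dots,4n\}$, then any fixed nonempty family of subsets has a unique lightest member with probability at least $3/4$.*

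---

**Algorithm 3** Availability Algorithm

**Require:** A feasible instance of CDA with integer costs; $\varepsilon\in(0,1]$.

**Ensure:** With probability at least $1/2$, a design with $U_k\le(1+\varepsilon)\delta$ and cost at most the optimum.

1. Draw $\xi(v)$ independently and uniformly from $\{1,\dots,4n\}$, and put $c'(v)=(4n^2+1)c(v)+\xi(v)$.
2. Put $C=(4n^2+1)c(V)+4n^2$ and $\eta=\varepsilon/(8C)$.
3. Run Algorithm 2 with costs $c'$ and key $\kappa_\eta$.
4. **return** a cheapest listed design with $U_k\le(1+\varepsilon)\delta$, if there is one.

---

**Theorem 6.** *For fixed $k$ and $r$, CDA in undirected networks has an approximation scheme. For integer costs, the returned design can be required to cost at most the optimum, in time that is also polynomial in the largest cost.*

PROOF. First let the costs be integers. Algorithm 3 is then polynomial in the input length, $C$ and $1/\varepsilon$.

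For $i=0,\dots,4C$, let $\mathcal D_i$ be the family of designs with $U_k\le(1+\eta)^i\delta$. These families are nonempty and nested, and they do not depend on $\xi$. All their members satisfy $U_k\le e^{\varepsilon/2}\delta\le(1+\varepsilon)\delta$. Let $m_i$ be the minimum of $c'$ over $\mathcal D_i$. Since $\xi(V)\le4n^2$, a design attaining $m_i$ also minimizes $c$ over $\mathcal D_i$.

For the analysis, choose $i$ uniformly from $\{0,\dots,4C-1\}$. For every $\xi$, the numbers $m_i$ form a nonincreasing sequence of integers in $[1,C]$. So $m_i\ne m_{i+1}$ has probability at most $1/4$. Now apply the isolation lemma to the members of $\mathcal D_{i+1}$ that minimize $c$. It shows that $m_{i+1}$ is attained more than once with probability at most $1/4$.

Hence, with probability at least $1/2$ over $\xi$, there is an index $i$ such that $\mathcal D_{i+1}$ has a unique $c'$-cheapest member $H$, and $H\in\mathcal D_i$.

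This design is tight for $c'$, because every set dominating it belongs to $\mathcal D_i$. By Lemma 8, every substitution in $H$ gives a different member of $\mathcal D_{i+1}$, which must be more expensive. So $H$ is isolated, and Theorem 4 shows that it is listed. As $\mathcal D_0\subseteq\mathcal D_{i+1}$, the cost $c(H)$ is at most the optimum of CDA.

For general costs, try every possible value $\hat c$ of the largest element cost in an optimal design $H^*$. Replace each cost $c(v)\le\hat c$ by $\lceil nc(v)/(\varepsilon\hat c)\rceil$, or by 0 if $\hat c=0$. Replace each larger cost by $n\lceil n/\varepsilon\rceil+1$. For the correct $\hat c$, a design whose new cost is at most that of $H^*$ has original cost at most $c(H^*)+\varepsilon\hat c\le(1+\varepsilon)c(H^*)$. Run Algorithm 3 for each $\hat c$, and return the result of least original cost. ∎

**Corollary 2.** *Fix $k$ and $r$, and consider an undirected network. Each of the following designs $H$ can be found with probability at least $1/2$, in time polynomial in the input length and $1/\varepsilon$.*

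*(a) Suppose that $\Pr[|\Omega|>k]\le\varepsilon\delta$ and that some design $H^*$ has $U(H^*)\le\delta$. Then we can achieve $U(H)\le(1+2\varepsilon)\delta$ and $c(H)\le(1+\varepsilon)c(H^*)$.*

*(b) Given $B,\mu>0$, suppose that some design $H^*$ has $c(H^*)\le B$, $U(H^*)\le\delta$ and $q(H^*)\le\mu$. Then we can achieve*

$$c(H)\le(1+\varepsilon)^2B,\qquad U(H)\le(1+\varepsilon)\delta+\frac{(4\mu/\varepsilon)^{k+1}}{(k+1)!}.$$

PROOF. Part (a) follows from Theorem 6 and (1).

For part (b), apply Theorem 6 with the costs $c(v)/B+\varepsilon q(v)/\mu$. The design $H^*$ is feasible and has new cost at most $1+\varepsilon$, so $H$ has new cost at most $(1+\varepsilon)^2\le4$. This bounds $c(H)$ as claimed, and gives $q(H)\le4\mu/\varepsilon$. A union bound gives $\Pr[|\Omega\cap H|>k]\le q(H)^{k+1}/(k+1)!$, and (1) completes the proof. ∎

Part (b) makes no assumption on the elements outside $H^*$. For any constants $\mu,\varepsilon,\delta>0$, a constant $k$ makes the last term at most $\varepsilon\delta$.

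## 7. Conclusion

For undirected networks with a fixed number of terminals and of simultaneous failures, we have given an approximation scheme for availability targets and an exact polynomial algorithm for targets that count failure scenarios. In both, resilient elements are just the case of zero failure probability, and the algorithm decides how much protection each part of the connection receives. The separator theorem behind them applies to every tight design.

The algorithms settle a question of complexity and are not practical as they stand. For fixed $r$, our bound on the degree of the polynomial is doubly exponential in $k$ for CDS and triply exponential for CDA. Theorem 2 shows only that the degree must grow. It is open whether the scheme for CDA can be derandomized, and whether directed networks admit a scheme that is polynomial for each fixed $\varepsilon$, which Theorem 1 does not exclude.
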